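# Nearly Minimax Optimal Regret for Multinomial Logistic Bandits under Combinatorial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual multinomial logistic (MNL) bandits with uniform rewards, where each offered assortment must lie inside a member of a given family of $K$-item sets. Lee and Oh (2024) obtained the rate $\tilde O\big(\frac{\sqrt{v_0K}}{v_0+K}d\sqrt T\big)$, where $v_0$ is the attraction of the outside option. We determine how far this rate can be improved for every family and every horizon. Our lower and upper bounds always agree within a factor $O(d\sqrt{\log T})$, and within $O(\sqrt d)$ beyond an explicit horizon. For large $T$, the minimax regret lies between constant multiples of $\rho\sqrt{dT\log T}$ and $\rho\, d\sqrt{T\log T}$, where
$$\rho=\frac{v_0}{v_0+K}\sqrt{\frac{D}{v_0+K-L}}.$$
Here $D$ is the largest number of items exchanged between two assortments, and $L$ is the largest number exchanged along an *edge* of the assortment polytope. For $v_0=1$, the factor $1/\sqrt K$ is therefore optimal exactly when two adjacent vertices share $O(1)$ items. For assignments of products to display positions, we also determine the dependence on $d$. There the regret has up to four phases, one of order $T^{2/3}$.

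## 1 Introduction

In a contextual MNL bandit, an agent repeatedly offers a set of items and observes which one, if any, the user selects. Lee and Oh [1] studied how the regret depends on the assortment size $K$ and the attraction $v_0$ of the outside option. Under uniform rewards with $v_0=1$, their bound is $\tilde O(d\sqrt{T/K})$, so larger assortments help.

Their model permits any $K$ items, but applications often impose more structure. Products may come in bundles, occupy distinct positions, or obey category quotas [2]. The uniform-reward analysis in [1] is blind to this structure, since it uses only that the chosen and optimal assortments have $K$ items.

The structure matters for learning. Two disjoint assortments, offered separately, can be compared only through the outside option, which is chosen about once in $K$ rounds. An assortment containing half of each compares them in almost every round. However, such a mixture may be infeasible, or feasible only with some slots left empty. This raises two questions:

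- *For which constraints is the dependence on $K$ and $v_0$ in [1] the best possible?*
- *What is the optimal regret under the remaining constraints?*

**Table 1.** Regret under uniform rewards with $v_0=1$, ignoring logarithms. The rate $\Psi$ is defined in (3). The last two rows have $D=K$ and are capped at $T/K$.

| | Constraint | Lower bound | Upper bound |
|---|---|---|---|
| Chen et al. [3] | Cardinality | $d\sqrt T/K$ | $d\sqrt T$ |
| Lee and Oh [1] | Cardinality | See Section 4 | $d\sqrt{T/K}+d^2K^2$ |
| **Theorems 1, 2** | Each family | $\Psi_1(T)$ | $d\,\Psi_1(T)$ |
| **Theorem 3** | Worst family with longest edge $L$ | $d\sqrt{\frac{T}{K(1+K-L)}}$ | Same |
| **Theorem 5** | Products to positions | $\frac{d\sqrt T}{K}+\min\big\{\big(\frac{dT^2}{K^4}\big)^{1/3},\sqrt{\frac{dT}{K}}\big\}$ | Same |

Our contributions are the following.

- We attach to each family a convex function, its *interleaving profile*, which gives the cost of mixing two assortments. We prove a lower bound (Theorem 1) and an upper bound (Theorem 2) in terms of this function. The hard instance is built from a dual certificate that cheap mixing is impossible.
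- We show that the longest edge of the assortment polytope determines how much mixing is free. This yields the coefficient $\rho$ for every family, with examples showing that the factor $d$ is needed for every $(K,D,L)$ (Theorem 3).
- For the intersection of two matroids, we show that the extra regret caused by the constraint grows at most as $\sqrt d$ (Theorem 4). This gives the minimax rate in $d$, $K$ and $T$ for product-to-position assignments (Theorem 5).

## 2 Related Work

**Lower bounds for MNL bandits.** Under a cardinality constraint, Chen et al. [3] proved $\Omega(d\sqrt T/K)$, and [1] states $\Omega(d\sqrt{T/K})$. Chen et al. [4] obtained $\tilde\Theta(\sqrt{KMT})$ for assigning $M$ products to positions. Their model has no features and allows arbitrarily small attractions, so that rate is not comparable with ours. We know of no earlier regret characterization for an arbitrary family of assortments.

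**Upper bounds for contextual MNL bandits.** The uniform-reward bound of [1] improved on Perivier and Goyal [5]. Later work gave a variance-dependent bound [6], which is again of order $d\sqrt{T/K}$ in our setting when $v_0=1$. A bound of order $\sqrt{dT\log N}$ for $N$ items appears in [7]. Saha and Gaillard [8] use comparisons between items to reduce reliance on the outside option.

**Interleaving.** Mixing two lists to compare them is classical in information retrieval [9], and was used for conservative exploration on matroids in [10]. The recent paper [11] designs a display for testing two given assortments, without a regret objective. Effective resistance governs estimation from pairwise comparisons [12], and neighboring actions govern regret in partial monitoring [13]. Our profile and edge formula draw on these two ideas. Other borrowed techniques are credited where they are used.

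## 3 Problem Setting

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. For $\delta\in\mathbb R^N$ and $A\subseteq[N]$, let $\delta(A)=\sum_{i\in A}\delta_i$, let $\bar\delta_A=\delta(A)/|A|$, and let
$$s_A(\delta)=\sum_{i\in A}(\delta_i-\bar\delta_A)^2=\frac1{|A|}\sum_{\{i,j\}\subseteq A}(\delta_i-\delta_j)^2 .$$
All three are zero for $A=\emptyset$.

**Feasible assortments.** Let $\mathcal B$ be any family of at least two $K$-subsets of $[N]$. The agent may offer any set in $\mathcal S=\{A:A\subseteq B\text{ for some }B\in\mathcal B\}$. The *assortment polytope* is $P=\operatorname{conv}\{\mathbf 1_B:B\in\mathcal B\}$. Define
$$D=\max_{S,S'\in\mathcal B}|S\setminus S'|,\qquad L=\max\{|S\setminus S'|:[\mathbf 1_S,\mathbf 1_{S'}]\text{ is an edge of }P\}.$$
Then $1\le L\le D\le K$. The bases of a matroid have $L=1$ [14], while disjoint bundles have $L=K$.

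**Contextual MNL bandits.** In round $t$ the agent sees features $x_{ti}\in\mathbb R^d$, which form the rows of a matrix $X_t$, and offers $S_t\in\mathcal S$. It then observes a choice $c_t\in S_t\cup\{0\}$. Item $i$ is chosen with probability proportional to $\exp(x_{ti}^\top w^\star)$, and the outside option $0$ with probability proportional to a known $v_0>0$. We set $x_{t0}=0$ and
$$W=v_0+K.$$
Rewards are uniform, so the revenue $R_t(A)$ is the probability that some item of $A$ is chosen. It is maximized by some $S_t^\star\in\mathcal B$.

**Assumption 1** (as in [1]). $\|w^\star\|_2\le1$ and $\|x_{ti}\|_2\le1$ for all $t,i$.

Throughout, $d\ge2$. The minimax regret is
$$\mathfrak R_T=\inf_{\text{policies}}\ \sup_{w^\star,\ \text{features}}\ \mathbb E\sum_{t=1}^T\big[R_t(S_t^\star)-R_t(S_t)\big].$$
Our upper bounds allow the features to depend on the past. Our lower bounds use feature sequences that are fixed in advance and revealed one round at a time.

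## 4 Existing Gap and the Interleaving Profile

**Two sources of information.** At $w=0$, the Fisher information of an assortment $A$ about a utility perturbation $\delta$ is $J_A(\delta)/(v_0+|A|)$, where
$$J_A(\delta)=\min_{c\in\mathbb R}\Big\{v_0c^2+\sum_{i\in A}(\delta_i-c)^2\Big\}=s_A(\delta)+\frac{v_0|A|}{v_0+|A|}\,\bar\delta_A^2.\tag{1}$$
The last term comes from whether an item is chosen. The term $s_A$ comes from which item is chosen, and it can be about $K/v_0$ times larger.

The proof of the lower bound in [1, Theorem 1] replaces each offered assortment by $K$ copies of its best item. Lemma D.2 there bounds the KL divergence of the replacement, which omits $s_A$. Nothing is omitted when the agent must offer bundles of identical items, and Theorem 3(c) confirms the rate of [1] in that case. Under a cardinality constraint the omission matters, and Theorem 3(a) shows that the stated lower bound fails for large $K$. The question is thus how much of $s_A$ a constraint makes available, and at what price.

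**Definition 1** (Interleaving profile). An *interleaving* of $S,S'\in\mathcal B$ is a distribution $\mu$ on $\mathcal S$. With $A\sim\mu$ and $z=\frac12(\mathbf 1_S+\mathbf 1_{S'})$, its cost and strength are
$$\operatorname{cost}(\mu)=\|\mathbb E\mathbf 1_A-z\|_1,$$
$$\operatorname{str}(\mu)=|S\cap S'|+\min\big\{\mathbb E s_A(\delta):\delta=1\text{ on }S\setminus S',\ \delta=0\text{ on }S'\big\}.$$
For $0\le m\le K/2$, the *interleaving profile* is
$$\ell(m)=\max_{S,S'\in\mathcal B}\ \min\{\operatorname{cost}(\mu):\operatorname{str}(\mu)\ge m\},\qquad\min\emptyset=\infty.\tag{2}$$

The minimum in the strength is the effective conductance between $S\setminus S'$ and $S'$ in the network of co-displayed items. Clipping shows that it is attained with $\delta\in[0,1]^N$. Cost is convex in $\mu$, strength is concave, and both are continuous. A fair coin between $S$ and $S'$ has cost zero. Hence $\ell$ is convex and nondecreasing, with $\ell(0)=0$.

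For $k\ge1$, define
$$\Psi_k(T)=\frac{v_0}{W^2}\min\left\{DT,\ \inf_{0\le m\le K/2}\left[T\ell(m)+W\sqrt{\frac{kDT}{v_0+m}}\right]\right\}.\tag{3}$$
Strength $m$ acts like $m$ additional units of outside option, bought at the price $\ell(m)$ per round. Note that $\Psi_k\le\Psi_{ak}\le\sqrt a\,\Psi_k$ for $a\ge1$.

## 5 Algorithms and Main Results

### 5.1 Regret Lower Bound for Every Family

**Theorem 1** (Regret lower bound). *For every $\mathcal B$, $v_0$ and $T\ge1$, we have $\mathfrak R_T\gtrsim\Psi_1(T)$. If $T\ge T_1:=d^2W^2/(v_0D)$, then*
$$\mathfrak R_T\gtrsim\Psi_{d\log(eT/T_1)}(T).$$

**Discussion of Theorem 1.** The family is arbitrary and is not chosen by the adversary. When a pair cannot be interleaved cheaply, duality supplies attractions under which both assortments are nearly optimal and every informative assortment is suboptimal. The bound covers all policies, including those that leave slots empty or compare the pair through chains of other items. The proof is in Appendix B.

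### 5.2 Matching Regret Upper Bound

**Online parameter estimation.** We use an online Newton step [15], similar to the estimator of [1]. Let $G_t$ be the Hessian at $w=0$ of the log loss in round $t$, so that
$$y^\top G_ty=\frac{J_{S_t}(X_ty)}{v_0+|S_t|}.$$
Let $g_t$ be the gradient of this loss at $w_t$. Starting from $w_1=0$ and $H_1=I$, set
$$H_{t+1}=H_t+G_t,\qquad w_{t+1}=\arg\min_{\|w\|_2\le1}\ e^2g_t^\top w+\tfrac12\|w-w_t\|_{H_{t+1}}^2.\tag{4}$$

**Lemma 1** (Estimation error). *Under any policy, $\mathbb E\sum_{t\le T}\|w_t-w^\star\|_{G_t}^2\lesssim d\log(eT)$.*

**Comparing two assortments.** Fix $m$ with $\ell(m)<\infty$. The routine $\mathrm{Compare}(S,S')$ draws $A$ from an interleaving of strength at least $m$ and cost at most $\ell(m)$. It offers $S'$ with probability $1/3$, offers $A$ with probability $(v_0+|A|)/(3W)$, and otherwise offers $S$.

**Algorithm 1.** Set $\lambda=W\sqrt{D\log(eT)/((v_0+m)T)}$. In round $t$:

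1. Compute $\hat v_i=\exp(x_{ti}^\top w_t)$ and $S\in\arg\max_{B\in\mathcal B}\hat v(B)$. Put $\tilde x_i=x_{ti}-\frac1K\sum_{j\in S}x_{tj}$.
2. Find a distribution $\pi$ on $\mathcal B$ maximizing $\mathbb E_{S'\sim\pi}\hat v(S')+\lambda\log\det\Sigma(\pi)$, where
$$\Sigma(\pi)=\frac IT+\mathbb E_{S'\sim\pi}\sum_{i\in S\triangle S'}\tilde x_i\tilde x_i^\top.$$
3. Draw $S'\sim\pi$, run $\mathrm{Compare}(S,S')$, and update by (4).

The log-determinant barrier is taken from [16]. Measuring uncertainty on the symmetric difference follows [17].

**Theorem 2** (Regret upper bound). *For every $\mathcal B$, $v_0$ and $T\ge1$,*
$$\mathfrak R_T\lesssim\Psi_{d^2\log(eT)}(T).$$
*The bound is attained by Algorithm 1 with a suitable $m$, or by always offering one member of $\mathcal B$.*

**Discussion of Theorem 2.** Theorems 1 and 2 differ by a factor $O(d\sqrt{\log(eT)})$ at every horizon, and by $O(\sqrt d)$ once $T\ge T_1^2$. In the latter range they determine the regret up to constants for fixed $d$, uniformly over all families and all $v_0$. There is no additive term of order $d^2K^2$. The proof is in Appendix C.

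### 5.3 Regret Upper & Lower Bounds from the Longest Edge

For long horizons, only interleavings of zero cost are worthwhile. Their strength is determined by the edges of $P$.

**Lemma 2** (Free interleaving). *We have $\ell(m)=0$ for $m\le\frac14(K-L)$, and $\ell(m)>0$ for $m>\frac32(K-L)$.*

**Theorem 3** (Edge formula). *Let $\rho=\frac{v_0}{W}\sqrt{D/(v_0+K-L)}$.*

*(a) For every $\mathcal B$ and $T$, $\ \mathfrak R_T\lesssim\min\{v_0DT/W^2,\ \rho\,d\sqrt{T\log(eT)}\}$.*

*(b) For every $\mathcal B$, $\ \liminf_{T\to\infty}\mathfrak R_T/\sqrt{T\log T}\gtrsim\rho\sqrt d$.*

*(c) For all $d$ and $1\le L\le D\le K$, some family with these parameters satisfies $\mathfrak R_T\gtrsim\min\{v_0DT/W^2,\ \rho\,d\sqrt T\}$ for all $T$ and $v_0$.*

**Discussion of Theorem 3.** The coefficient factors as
$$\rho=\frac{\sqrt{v_0K}}{v_0+K}\cdot\sqrt{\frac DK}\cdot\sqrt{\frac{v_0}{v_0+K-L}}.$$
The first factor is the coefficient in [1]. It is of the right order exactly when $D\gtrsim K$ and some two adjacent assortments share $O(v_0)$ items.

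For $v_0=1$ and $D=K$, the coefficient moves from $1/\sqrt K$ to $1/K$ as the smallest overlap $K-L$ grows. The value $1/K$ is reached as soon as adjacent assortments always share a constant fraction of their items. This is much weaker than being a matroid. The proof is in Appendix D.

**Remark 1** (Computation). No step of Algorithm 1 grows in cost with $t$. Step 2 depends only on the marginals of $\pi$, so it is a concave maximization over $P$. The free interleaving of Lemma 2 uses two Carathéodory decompositions, which take polynomial time given a linear optimization oracle for $P$ [18]. We make no efficiency claim for general $m$ or for the policy behind Theorem 4.

## 6 Sharp Dimension Dependence for Two Matroids

Theorem 3(c) gives families at the upper end of the remaining gap in $d$. For an important class, the lower end is correct apart from a term that is already present under a cardinality constraint.

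**Theorem 4** (Matroid intersection). *If $\mathcal B$ is the set of common bases of two matroids of rank $K\ge5$, then*
$$\mathfrak R_T\lesssim\Big(\Psi_d(T)+\frac{v_0}{W^2}\,d\sqrt{DWT}\Big)\log(eT).$$

Two common bases may be impossible to mix, but among any three, some two can be mixed (Lemma E.1). Hence the agent faces only one hard comparison at each level of suboptimality. The proof is in Appendix E.

In the *assignment problem*, the items are product–position pairs, each with its own feature vector. A member of $\mathcal B$ fills $K$ positions with distinct products.

**Theorem 5** (Assignments). *Let $v_0=1$ and $K\ge12$, and suppose there are at least $K2^d$ products. Up to a factor $O(\log(eT))$, the minimax regret is*
$$\min\left\{\frac TK,\ \frac{d\sqrt T}{K}+\min\Big\{\Big(\frac{dT^2}{K^4}\Big)^{1/3},\ \sqrt{\frac{dT}{K}}\Big\}\right\}.$$

**Discussion of Theorem 5.** For $d\le K$ there are four phases.

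| Horizon | $T\le d^2$ | $d^2\le T\le d^4K^2$ | $d^4K^2\le T\le dK^5$ | $T\ge dK^5$ |
|---|---|---|---|---|
| Regret | $T/K$ | $d\sqrt T/K$ | $d^{1/3}T^{2/3}K^{-4/3}$ | $\sqrt{dT/K}$ |

The third phase reflects the cost of leaving one position empty in order to mix two assignments. In the fourth, this is no longer worthwhile. For $d>K$, only the first two phases occur. The proof is in Appendix F.

## 7 Conclusion

Under uniform rewards, the benefit of a large assortment is governed by the cost of interleaving. For long horizons, this cost reduces to the longest edge of the assortment polytope. For a general individual family, a gap of $\sqrt d$ remains at long horizons, and both of its ends occur up to logarithms. We have not treated non-uniform rewards, larger parameter norms, or maximal assortments of unequal sizes.

# Appendix

## A Properties of the MNL Function

We omit the index $t$ when the round is fixed. Write
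$$v_i=e^{x_i^\top w^\star}\in[1/e,e],\qquad\Gamma(A)=v(S^\star)-v(A),\qquad\omega(A)=\frac{W}{v_0+|A|}\ge1.$$
The regret of offering $A$ is
$$R(S^\star)-R(A)=\frac{v_0\Gamma(A)}{(v_0+v(S^\star))(v_0+v(A))}\asymp\frac{v_0}{W^2}\,\omega(A)\Gamma(A).\tag{A.1}$$

Let $f(w)=\log(v_0+\sum_{i\in A}e^{x_i^\top w})$. Its Hessian is the covariance of the chosen feature vector. On the unit ball, each choice probability is within a factor $e^2$ of its value at $w=0$. Since $\operatorname{Var}Y=\min_c\mathbb E(Y-c)^2$,
$$e^{-2}\nabla^2f(0)\preceq\nabla^2f(w)\preceq e^2\nabla^2f(0).\tag{A.2}$$
The KL divergence between the choice laws at $w$ and $w'$ is a Bregman divergence of $f$. Therefore
$$\mathrm{KL}\le\frac{e^2}{2}\cdot\frac{J_A(X(w-w'))}{v_0+|A|}\le\frac{4\,\omega(A)}{W}J_A(X(w-w')).\tag{A.3}$$
Finally, summing $(\bar\delta_A-\bar\delta_B)^2\le2(\delta_i-\bar\delta_A)^2+2(\delta_i-\bar\delta_B)^2$ over $i\in A\cap B$ gives
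$$|A\cap B|\,(\bar\delta_A-\bar\delta_B)^2\le2s_A(\delta)+2s_B(\delta).\tag{A.4}$$

## B Proof of Theorem 1

We use two lemmas, proved in Appendix B.3. The first is a form of Assouad's method in which information is bounded through the regret itself, as in [19].

**Lemma B.1.** *Consider instances indexed by $\sigma\in\{\pm1\}^k$, with parameters $w_\sigma$, deterministic features $X_t^\sigma$ and gaps $\Gamma_t^\sigma$. Let $\sigma^j$ be $\sigma$ with bit $j$ flipped. Suppose each bit has a deadline $t_j\le T$ such that $X_t^\sigma=X_t^{\sigma^j}$ for $t\le t_j$. Suppose there are functions $\gamma_{tj}\ge0$ and numbers $0<\varepsilon\le K$ and $\chi\le kW/(40T)$ such that, for all indices and all feasible sets,*

*(a) $\Gamma_t^\sigma(A)\ge\sum_{j:t_j\ge t}\gamma_{tj}(A,\sigma_j)$;*

*(b) $\sum_{t\le t_j}[\gamma_{tj}(A_t,1)+\gamma_{tj}(A_t,-1)]\ge T\varepsilon/k$;*

*(c) $\sum_{j:t_j\ge t}J_A\big(X_t^\sigma(w_\sigma-w_{\sigma^j})\big)\le\chi\,(1+\Gamma_t^\sigma(A)/\varepsilon)$.*

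*Then $\mathfrak R_T\gtrsim v_0T\varepsilon/W^2$.*

**Lemma B.2** (Dual certificate). *Suppose $\ell(m)>\eta>0$. Then there are $S,S'\in\mathcal B$ with $|S\setminus S'|\ge K/2$, a vector $u\in[-1,1]^N$, and a vector $\delta\in[0,1]^N$ equal to $1$ on $S\setminus S'$ and $0$ on $S'$, such that*
$$\min\{u(S),u(S')\}-u(A)\ge\eta\,\big(s_A(\delta)/m-2\big)\qquad\text{for all }A\in\mathcal S.$$

### B.1 Adversarial Construction

Take $S,S'\in\mathcal B$ and put $C=S\setminus S'$. Take $u\in[-1,1]^N$ and $\delta\in[0,1]^N$, with $\delta=1$ on $C$ and $\delta=0$ on $S'$. Set $v_i^\circ=1+u_i/4$. Fix positive integers $k_1\le d-1$ and $k_2$ with $k=k_1k_2\le T$, and let
$$0<\Delta\le\bar\Delta:=\frac{3^{-k_2}}{5\sqrt{k_1}}.$$

Following the scaling idea of [20], we store $k_2$ bits in each of $k_1$ coordinates. Split the horizon into $k$ blocks of length at least $T/(2k)$, indexed lexicographically by $(a,r)\in[k_1]\times[k_2]$. The deadline of bit $\sigma_{ar}$ is the end of block $(a,r)$. Define
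$$\theta_a=\Delta\sum_{r}3^{k_2-r}\sigma_{ar},\qquad w_\sigma=\frac{\mathbf e_d}{\sqrt2}+\sqrt2\sum_a\theta_a\mathbf e_a.$$
In block $(a,r)$, the features are $x_i=\sqrt2\,\beta_i\mathbf e_d+3^{r-k_2}\delta_i\mathbf e_a/\sqrt2$, where
$$\beta_i=\log v_i^\circ-\tfrac32\Delta\,\mathbf 1\{i\notin S\cup S'\}-\delta_i\Delta\sum_{r'<r}3^{r-r'}\sigma_{ar'}.$$
They depend only on bits whose deadlines have passed. Assumption 1 holds because $|\theta_a|\le1/(10\sqrt{k_1})$ and $|\beta_i|\le\log\frac43+\frac1{10}+\frac1{10}<\frac12$.

The utilities in this block are
$$x_i^\top w_\sigma=\log v_i^\circ-\tfrac32\Delta\,\mathbf 1\{i\notin S\cup S'\}+\tau\delta_i,\qquad\tau=\Delta\sum_{r'\ge r}3^{r-r'}\sigma_{ar'},$$
and $\sigma_{ar}\tau\in[\Delta/2,3\Delta/2]$. So the attraction is $v_i^\circ$ on $S'$, is $v_i^\circ e^\tau$ on $C$, and is at most $v_i^\circ$ elsewhere. Also $v_i^\circ|e^\tau-1|\ge\Delta/4$. Comparing $A$ with $S$ or with $S'$ gives
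$$\Gamma(A)\ge\begin{cases}v^\circ(S)-v^\circ(A)+\frac\Delta4|C\setminus A|&\text{if }\sigma_{ar}=1,\\[2pt]v^\circ(S')-v^\circ(A)+\frac\Delta4|C\cap A|&\text{if }\sigma_{ar}=-1.\end{cases}\tag{B.1}$$

For the bit of the current block, let $\gamma(A,\pm1)$ be the positive parts of these two expressions. For all other bits let $\gamma=0$. Then condition (a) of Lemma B.1 holds. Condition (b) holds whenever
$$v^\circ(S)+v^\circ(S')-2v^\circ(A)+\tfrac\Delta4|C|\ge2\varepsilon\qquad\text{for all }A\in\mathcal S.\tag{B.2}$$
The left side of (c) equals $\sum_{r'\ge r}(2\Delta3^{r-r'})^2J_A(\delta)$, which is at most $5\Delta^2J_A(\delta)$.

### B.2 Main Proof of Theorem 1

Let $h(m)=W\sqrt{kD/(T(v_0+m))}$ and $\psi=\inf_m[\ell(m)+h(m)]$. Then $0<\psi\le h(0)$ and $\Psi_k(T)=\frac{v_0T}{W^2}\min\{D,\psi\}$.

**Step 1: a distant pair.** Choose $|C|=D$, $u=0$ and $\delta=\mathbf 1_C$. Then (B.2) holds with $\varepsilon=\Delta D/8$. Since $J_A(\delta)\le D$, condition (c) holds with $\chi=5\Delta^2D$. Take $\Delta=\min\{\bar\Delta,\sqrt{kW/(200DT)}\}$. As $h(K/2)\le\sqrt{2kDW/T}$, Lemma B.1 gives
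$$\mathfrak R_T\gtrsim\frac{v_0T}{W^2}\min\{h(K/2),\ \bar\Delta D\}.\tag{B.3}$$

**Step 2: a pair that is costly to interleave.** Suppose $\ell(m)>0$, and set
$$\eta=\min\{\ell(m)/2,\ h(m)/320,\ \bar\Delta D/16\},\qquad\Delta=16\eta/K,\qquad\varepsilon=\eta/2.$$
Take $S,S',u,\delta$ from Lemma B.2. Since $|A|\le K$,
$$\min\{v^\circ(S),v^\circ(S')\}-v^\circ(A)\ge\tfrac\eta4\big(s_A(\delta)/m-2\big).\tag{B.4}$$
The left side of (B.2) is thus at least $-\eta+\Delta K/8=2\varepsilon$.

Combining (B.1) with (B.4) gives $s_A(\delta)\le2m(1+\Gamma(A)/\varepsilon)$. By (1) and $2m\le K$,
$$J_A(\delta)\le s_A(\delta)+\frac{v_0K}{W}\le\frac{2K(v_0+m)}{W}\Big(1+\frac{\Gamma(A)}\varepsilon\Big).$$
So (c) holds with $\chi=2560\,\eta^2(v_0+m)/(KW)$. This is at most $kW/(40T)$, because $\eta\le h(m)/320$ and $D\le K$. Lemma B.1 gives
$$\mathfrak R_T\gtrsim\frac{v_0T}{W^2}\min\{\ell(m),\ h(m),\ \bar\Delta D\}.\tag{B.5}$$

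**Step 3: balancing.** If $h(K/2)\ge\psi/2$, use (B.3). Otherwise, by continuity, some $m\in(0,K/2)$ has $h(m)=\psi/2$. Then $\ell(m)\ge\psi/2$, and we use (B.5). In both cases,
$$\mathfrak R_T\gtrsim\frac{v_0T}{W^2}\min\{\psi,\ \bar\Delta D\}.$$
Taking $k_1=k_2=1$ proves the first claim.

For the second claim, put $q=T/T_1\ge1$, $k_1=d-1$ and $k_2=1+\lfloor\frac14\log_3q\rfloor$. Then $k_2\le3^{k_2-1}\le q^{1/4}$. Since $T_1\ge4d^2$, we have $k\le T$. Moreover,
$$\psi\le h(0)=D\sqrt{k/(d^2q)}\le D\,d^{-1/2}q^{-1/4}\le15\,\bar\Delta D.$$
Hence $\mathfrak R_T\gtrsim\Psi_k(T)$, and $k\gtrsim d\log(eq)$. ∎

### B.3 Proofs of Lemmas for Theorem 1

**Proof of Lemma B.1.** Fix a policy. If $\mathbb E_\sigma\sum_t\omega(S_t)\Gamma_t^\sigma(S_t)>T\varepsilon$ for some $\sigma$, then (A.1) gives the claim. Assume otherwise.

Every $A\in\mathcal S$ extends to a member of $\mathcal B$, so $\Gamma(A)\ge(K-|A|)/e$. Since $\varepsilon\le W$,
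$$\omega(A)=1+\omega(A)\frac{K-|A|}{W}\le1+\frac{e\,\omega(A)\Gamma(A)}{\varepsilon}.$$
Therefore $\mathbb E_\sigma\sum_t\omega(S_t)(1+\Gamma_t^\sigma(S_t)/\varepsilon)\le5T$.

Let $\mathrm{KL}_{\sigma,j}$ and $\mathrm{TV}_{\sigma,j}$ compare the laws of the first $t_j$ rounds under $\sigma$ and $\sigma^j$. The features agree during these rounds. By the chain rule, (A.3) and (c),
$$\sum_j\mathrm{KL}_{\sigma,j}\le20\chi T/W\le k/2.$$
Pinsker's and Jensen's inequalities give $\sum_j\mathrm{TV}_{\sigma,j}\le k/2$.

If $Y,Y'\ge0$ and $Y+Y'\ge b$ pointwise, then $\mathbb E_{Q}Y+\mathbb E_{Q'}Y'\ge b(1-\mathrm{TV}(Q,Q'))$. Using this with (a) and (b),
$$2^{-k}\sum_\sigma\mathbb E_\sigma\sum_t\Gamma_t^\sigma(S_t)\ge2^{-k}\sum_\sigma\sum_j\frac{T\varepsilon}{2k}(1-\mathrm{TV}_{\sigma,j})\ge\frac{T\varepsilon}4.$$
The claim follows from (A.1) and $\omega\ge1$. ∎

**Proof of Lemma B.2.** Note that $m>0$, since $\ell(0)=0$. For some pair $S,S'$, every $\mu$ has cost above $\eta$ or strength below $m$. So the maximum of the continuous convex functions $\operatorname{cost}/\eta-1$ and $1-\operatorname{str}/m$ is positive on the simplex. By the minimax theorem, some combination of them, with weights $\alpha$ and $1-\alpha$, is positive everywhere.

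This combination is the maximum, over $u'\in[-1,1]^N$ and admissible $\delta\in[0,1]^N$, of
$$\alpha\Big(\frac{u'^\top(z-\mathbb E\mathbf 1_A)}{\eta}-1\Big)+(1-\alpha)\Big(1-\frac{|S\cap S'|+\mathbb Es_A(\delta)}{m}\Big).$$
The expression is affine in $\mu$ and concave in $(u',\delta)$. A second use of the minimax theorem gives one pair $(u',\delta)$ that makes it positive for every $\mu$.

Taking $\mu$ to be the fair coin between $S$ and $S'$ gives $\alpha<(1-\alpha)(1-|S\cap S'|/m)$. Hence $\alpha<1/2$ and $|S\cap S'|<m\le K/2$.

Put $u=\frac{\alpha}{1-\alpha}u'$. Taking $\mu$ to be a point mass gives
$$u(A)\le u^\top z+\eta(1-s_A(\delta)/m).$$
In particular, $u(S)$ and $u(S')$ are at most $u^\top z+\eta$. Their average is $u^\top z$, so both are at least $u^\top z-\eta$. Subtracting proves the lemma. ∎

## C Proof of Theorem 2

**Lemma C.1.** *Let $Y$ be the set offered by $\mathrm{Compare}(S,S')$.*

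*(i) $\mathbb E[\omega(Y)\Gamma(Y)]\le\Gamma(S)+\Gamma(S')+\ell(m)$.*

*(ii) For every $\delta\in\mathbb R^N$,*
$$\sum_{i\in S\cup S'}(\delta_i-\bar\delta_S)^2\le s_S(\delta)+s_{S'}(\delta)+K(\bar\delta_S-\bar\delta_{S'})^2\le\frac{21W^2}{v_0+m}\,\mathbb E\frac{J_Y(\delta)}{v_0+|Y|}.$$

### C.1 Main Proof of Theorem 2

Every $B\in\mathcal B$ has $\Gamma(B)\le eD$. By (A.1), offering a fixed member of $\mathcal B$ attains the first term in (3). We now analyze Algorithm 1.

Fix a round, and let $\mathbb E_t$ condition on the past and on $X_t$. Put $\delta=X_t(w^\star-w_t)$ and $\tilde v_i=v_ie^{-\bar\delta_S}=\hat v_ie^{\delta_i-\bar\delta_S}$. Since $|\bar\delta_S|\le2$, both $\tilde v_i$ and $\hat v_i$ are at most $e^3$. Hence
$$|\tilde v_i-\hat v_i|\le e^3|\delta_i-\bar\delta_S|,\qquad\Gamma(B)\le e^2\big(\tilde v(S^\star)-\tilde v(B)\big).\tag{C.1}$$

Let $\Sigma=\Sigma(\pi)$, $b_i=\lambda\|\tilde x_i\|_{\Sigma^{-1}}^2$ and $\zeta=e^6\|w^\star-w_t\|_\Sigma^2/(4\lambda)$. By Cauchy–Schwarz and AM–GM, $|\tilde v_i-\hat v_i|\le b_i+\zeta$.

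We have $\mathbb E_t\,b(S\triangle S')=\lambda\operatorname{tr}(\Sigma^{-1}(\Sigma-I/T))\le\lambda d$. First-order optimality of $\pi$ therefore gives
$$\hat v(B)+b(S\triangle B)\le\mathbb E_t\hat v(S')+\lambda d\le\hat v(S)+\lambda d\qquad\text{for all }B\in\mathcal B.$$
Apply this with $B=S^\star$ and with $B=S$. Symmetric differences have at most $2D$ items, so
$$\tilde v(S^\star)-\tilde v(S)\le\lambda d+2D\zeta,\qquad\mathbb E_t[\tilde v(S)-\tilde v(S')]\le2\lambda d+2D\zeta.$$
By (C.1) and Lemma C.1(i), $\mathbb E_t[\omega(S_t)\Gamma(S_t)]\lesssim\ell(m)+\lambda d+D\zeta$. By Lemma C.1(ii),
$$\|w^\star-w_t\|_\Sigma^2\le\frac4T+\frac{21W^2}{v_0+m}\,\mathbb E_t\|w^\star-w_t\|_{G_t}^2.$$
Sum over $t$, using Lemma 1 and $W^2/(v_0+m)\ge1$:
$$\mathbb E\sum_t\omega(S_t)\Gamma_t(S_t)\lesssim T\ell(m)+\lambda dT+\frac{DW^2d\log(eT)}{\lambda(v_0+m)}\asymp T\ell(m)+Wd\sqrt{\frac{DT\log(eT)}{v_0+m}}.$$
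Apply (A.1) and optimize over $m$. ∎

### C.2 Proofs of Lemmas for Theorem 2

**Proof of Lemma 1.** Let $Z_t=\|w_t-w^\star\|_{H_t}^2$. Projection is nonexpansive, so
$$Z_{t+1}\le Z_t+\|w_t-w^\star\|_{G_t}^2-2e^2g_t^\top(w_t-w^\star)+e^4\|g_t\|_{H_{t+1}^{-1}}^2.$$
Condition on everything preceding the choice $c_t$, which fixes $G_t=\nabla^2f(0)$ and $H_{t+1}$. The gradient $g_t=\nabla f(w_t)-x_{tc_t}$ has mean $\nabla f(w_t)-\nabla f(w^\star)$. By (A.2),
$$\mathbb E[g_t]^\top(w_t-w^\star)\ge e^{-2}\|w_t-w^\star\|_{G_t}^2.$$
The choice probabilities at $w^\star$ are at most $e^4$ times those at $w_t$. So $\mathbb E[g_tg_t^\top]\preceq e^4\nabla^2f(w_t)\preceq e^6G_t$, and
$$\mathbb E[Z_{t+1}]\le Z_t-\|w_t-w^\star\|_{G_t}^2+e^{10}\operatorname{tr}(H_{t+1}^{-1}G_t).$$
Since $\operatorname{tr}G_t\le1$, concavity of $\log\det$ gives $\sum_t\operatorname{tr}(H_{t+1}^{-1}G_t)\le\log\det H_{T+1}\le d\log(1+T/d)$. Take expectations, sum over $t$, and use $Z_1\le1$. ∎

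**Proof of Lemma C.1.** (i) Since $v_i\le e$, we have $\mathbb E\Gamma(A)\le\frac12(\Gamma(S)+\Gamma(S'))+e\,\ell(m)$. The set $A$ is offered with probability $1/(3\omega(A))$. Therefore
$$\mathbb E[\omega(Y)\Gamma(Y)]\le\tfrac23\Gamma(S)+\tfrac13\Gamma(S')+\tfrac13\mathbb E\Gamma(A),$$
which gives the claim.

(ii) The first inequality follows by expanding the sum over $S'$ about its mean. For the second, write
$$\theta=\bar\delta_S-\bar\delta_{S'},\qquad s=s_S(\delta)+s_{S'}(\delta),\qquad Q=J_S(\delta)+J_{S'}(\delta)+\mathbb EJ_A(\delta).$$
The probabilities in Compare give $\mathbb E[J_Y(\delta)/(v_0+|Y|)]\ge Q/(3W)$.

Let $\delta'$ equal $\bar\delta_S$ on $S\setminus S'$, equal $\bar\delta_{S'}$ on $S'$, and equal $\delta$ elsewhere. Then $\|\delta-\delta'\|_2^2\le s$. The form $s_A$ is quadratic and invariant under constant shifts, so
$$(\operatorname{str}(\mu)-|S\cap S'|)\,\theta^2\le\mathbb Es_A(\delta')\le2\,\mathbb Es_A(\delta)+2s.$$
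Adding $|S\cap S'|\theta^2\le2s$ from (A.4) gives $m\theta^2\le4Q$.

By (1), $v_0K\theta^2\le2v_0K(\bar\delta_S^2+\bar\delta_{S'}^2)\le2WQ$. Hence $K(v_0+m)\theta^2\le6WQ$. Since $s\le Q$, we obtain $s+K\theta^2\le7WQ/(v_0+m)$. ∎

## D Proof of Theorem 3

**Lemma D.1.** *Give each item a label $y_i\in\{\pm1\}^d\cup\{0\}$. Suppose that every $B\in\mathcal B$ has exactly $n\ge1$ nonzero labels, and that for each $\sigma\in\{\pm1\}^d$ some $B$ has $n$ labels equal to $\sigma$. If $J_B((y_{ij})_i)\le\bar J$ for all $B\in\mathcal B$ and $j\in[d]$, then*
$$\mathfrak R_T\gtrsim\frac{v_0n}{W^2}\min\Big\{T,\ d\sqrt{WT/\bar J}\Big\}.$$
*The choice $\bar J=n$ is always valid.*

### D.1 Main Proof of Theorem 3

(a) Apply Theorem 2 with $m=(K-L)/4$, for which $\ell(m)=0$ by Lemma 2.

(b) Let $m_1=\frac32(K-L)+v_0$ and $k=d\log(eT/T_1)$. For $m\le m_1$ we have $v_0+m\le2(v_0+K-L)$. For $m_1<m\le K/2$, Lemma 2 gives $\ell(m)\ge\ell(m_1)>0$, so the bracket in (3) grows linearly in $T$. Thus $\Psi_k(T)\ge\rho\sqrt{kT/2}$ for all large $T$, and Theorem 1 applies.

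(c) Let each member of $\mathcal B$ consist of three parts:

- $K-D$ fixed items;
- one of $2^d$ disjoint bundles of size $L$;
- any $D-L$ items from a separate pool of $2^d(D-L)$ items.

The polytope is the product of a simplex and a possibly trivial hypersimplex. Its edges exchange either one bundle or one pool item, so its parameters are $(K,D,L)$.

If $L\le D/2$, give each sign vector to $D-L$ pool items and label all other items $0$. Apply Lemma D.1 with $n=\bar J=D-L\ge D/2$, and note that $v_0+K-L\ge W/2$.

If $L>D/2$, give each sign vector to all items of one bundle and label all other items $0$. By (1), Lemma D.1 applies with $n=L$ and $\bar J=L(v_0+K-L)/W$. Both cases give the stated bound. ∎

### D.2 Proofs of Lemmas for Theorem 3

**Proof of Lemma 2.** Fix $S,S'\in\mathcal B$, and put $C=S\setminus S'$ and $n=|C|$. Let $F$ be the face of $P$ consisting of points supported on $S\cup S'$. The midpoint $z$ lies in the slice $F\cap\{y:y(C)=n/2\}$. Every vertex of this slice is a vertex of $F$ or lies on an edge of $F$.

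Draw a vertex of the slice with mean $z$. If it is interior to an edge, replace it by a random endpoint of that edge, preserving the mean. The resulting $A\in\mathcal B$ is an interleaving of cost zero.

Given the vertex of the slice, $\nu=|A\cap C|$ has mean $n/2$ and lies in an interval of length at most $L$. Hence $\operatorname{Var}\nu\le L^2/4$. Since $A\subseteq S\cup S'$, every admissible $\delta$ has $s_A(\delta)=\nu(K-\nu)/K$. The strength is therefore at least
$$(K-n)+\frac{K^2-(K-n)^2-L^2}{4K}\ge\frac{K^2-L^2}{4K}\ge\frac{K-L}4.$$

Conversely, let $S,S'$ span an edge with $|S\setminus S'|=L$. An interleaving of cost zero has $\mathbb E|A|=K$, so it is supported on $\mathcal B$. Its mean is the midpoint of an edge, so it is the fair coin between $S$ and $S'$. Its strength is
$$(K-L)+\frac{L(K-L)}{2K}\le\frac32(K-L).$$
The minimum in (2) is attained whenever it is finite. Thus $\ell(m)>0$ for all larger $m$. ∎

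**Proof of Lemma D.1.** Take $x_{ti}=y_i/\sqrt d$ and $w_\sigma=\Delta\sigma/\sqrt d$, where $\Delta=\min\{1,\ d\sqrt{W/(160\bar JT)}\}$. An item whose nonzero label differs from $\sigma$ in $r$ places has attraction $e^{\Delta-2\Delta r/d}\le e^\Delta-\Delta r/(2d)$.

A feasible set has at most $n$ nonzero labels and at most $K-n$ zero labels. Comparing it with the set that has $n$ labels equal to $\sigma$ gives
$$\Gamma^\sigma(A)\ge\sum_j\gamma_j(A,\sigma_j),\qquad\gamma_j(A,b)=\frac{\Delta}{2d}\big(n-|\{i\in A:y_{ij}=b\}|\big).$$
Conditions (a) and (b) of Lemma B.1 hold with $k=d$, all deadlines equal to $T$, and $\varepsilon=\Delta n/2$.

By (1), $J_A$ is monotone in $A$. So (c) holds with $\chi=4\Delta^2\bar J/d\le dW/(40T)$, and Lemma B.1 gives the bound. Taking $c=0$ in (1) shows that $\bar J=n$ is valid. ∎

## E Proof of Theorem 4

**Lemma E.1** (Three common bases). *Let $\mathcal B$ be as in Theorem 4, and let $\varphi$ be a nonnegative affine function on $P$. Suppose $B^1,B^2,B^3\in\mathcal B$ each have $\varphi\le\epsilon$. Then some $A\in\mathcal B$ with $\varphi(A)\le20\epsilon$ shares at least $K/10$ items with each of two of them.*

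### E.1 Main Proof of Theorem 4

If $D\le K/2$, every pair overlaps in at least $K/2$ items. Then $\ell(K/2)=0$ and Theorem 2 suffices. Assume $D>K/2$, fix $m$ with $\ell(m)<\infty$, and set
$$\Xi=dKW+\frac{KW^2}{v_0+m},\qquad\epsilon=\sqrt{\Xi d/T},\qquad\epsilon_j=2^j\epsilon.$$
Let $j_0\ge0$ be the least index with $\epsilon_{j_0}\ge eK$. Since $\epsilon\ge K/\sqrt T$, we have $j_0+1\lesssim\log(eT)$.

**The policy.** Compute $w_t$, $\hat v$ and $S$ as in Algorithm 1, and let $\varphi(B)=\hat v(S)-\hat v(B)\in[0,eK]$. Call two sets *$j$-linked* if some $A\in\mathcal B$ with $\varphi(A)\le20\epsilon_j$ shares at least $K/10$ items with each. For $0\le j\le j_0$, choose two objects.

- Let $B_j\in\mathcal B$ have $\varphi(B_j)\le\epsilon_j$ and not be $j$-linked to $S$. If no such set exists, let $B_j=S$. By Lemma E.1, every $B\in\mathcal B$ with $\varphi(B)\le\epsilon_j$ is $j$-linked to $S$ or to $B_j$.
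- Let $\pi_j$ be a distribution on $\{B\in\mathcal B:\varphi(B)\le20\epsilon_j\}$ such that $s_B(X_ty)\le d\,\mathbb E_{B'\sim\pi_j}s_{B'}(X_ty)$ for all $y$ and all $B$ in this set.

The second object is a D-optimal design. To obtain it, let $M_B$ be the matrix of the form $y\mapsto s_B(X_ty)$, and maximize $\log\det\mathbb EM_{B'}$ on the joint range of these matrices. Optimality gives $\operatorname{tr}((\mathbb EM_{B'})^{-1}M_B)\le d$, and hence $M_B\preceq d\,\mathbb EM_{B'}$.

The policy draws $j$ with probability $p_j\propto2^{-j}$, a form of inverse gap weighting [21]. With equal probabilities, it then offers a draw from $\pi_j$ or runs $\mathrm{Compare}(S,B_j)$.

**Analysis.** Define $\delta$ and $\tilde v$ as in Appendix C.1, and put
$$r_j^2=Kd\,\mathbb E_{B'\sim\pi_j}s_{B'}(\delta)+K^2(\bar\delta_{B_j}-\bar\delta_S)^2.$$
Every $B\in\mathcal B$ with $\varphi(B)\le20\epsilon_j$ satisfies $Ks_B(\delta)\le r_j^2$. If $\varphi(B)\le\epsilon_j$, applying (A.4) twice along its link to $S$ or $B_j$ gives $K|\bar\delta_B-\bar\delta_S|\lesssim r_j$. By (C.1) and Cauchy–Schwarz,
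$$|\tilde v(B)-\hat v(B)|\le e^3\Big(\sqrt{Ks_B(\delta)}+K|\bar\delta_B-\bar\delta_S|\Big)\lesssim r_j.$$

For any $B\in\mathcal B$, take the least $j$ with $\varphi(B)\le\epsilon_j$. Then $\epsilon_j/2\le\varphi(B)+\epsilon$. By AM–GM, for an absolute constant $c$,
$$|\tilde v(B)-\hat v(B)|\le\varphi(B)+\xi,\qquad\xi:=\epsilon+c\sum_jr_j^2/\epsilon_j.$$
It follows that $\tilde v(S^\star)\le\hat v(S)+\xi$ and $\tilde v(B)\ge\hat v(S)-2\varphi(B)-\xi$. Thus $\Gamma(B)\lesssim\varphi(B)+\xi$.

Since $p_j\asymp2^{-j}$, Lemma C.1(i) gives
$$\mathbb E_t[\omega(S_t)\Gamma(S_t)]\lesssim\ell(m)+(j_0+1)\epsilon+\frac1\epsilon\sum_jp_jr_j^2.$$
Bound the first term of $r_j^2$ using $s_B\le J_B$, and the second using Lemma C.1(ii). This yields $\sum_jp_jr_j^2\lesssim\Xi\,\mathbb E_t\|w^\star-w_t\|_{G_t}^2$. By Lemma 1,
$$\mathbb E\sum_t\omega(S_t)\Gamma_t(S_t)\lesssim T\ell(m)+\sqrt{\Xi dT}\,\log(eT).$$
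Since $K<2D$, we have $\sqrt{\Xi dT}\lesssim d\sqrt{DWT}+W\sqrt{dDT/(v_0+m)}$. Apply (A.1), optimize over $m$, and combine with the bound $\mathfrak R_T\lesssim v_0DT/W^2$. ∎

### E.2 Proof of Lemma E.1

We first show that a face $F$ of $P$ whose vertices cover the item set $U$ satisfies
$$\dim F\ge|U|-2K.\tag{E.1}$$
Such counts are standard in iterative rounding [22].

By Edmonds' theorem [23], $P$ is the intersection of the two matroid base polytopes. Take a relative interior point of $F$, and let $F_1,F_2$ be the smallest faces of the two polytopes that contain it. Their relative interiors meet, and $F=F_1\cap F_2$.

A face of a base polytope is again a base polytope [14]. So each $F_r$ comes from a rank-$K$ matroid whose non-loops are exactly $U$. Fix one of its bases. Each of the other $|U|-K$ items can be exchanged into this base, and the resulting directions are linearly independent. Thus each $F_r$ has codimension at most $K$ in $\mathbb R^U$, which proves (E.1).

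If two of $B^1,B^2,B^3$ share at least $K/10$ items, take $A$ to be one of those two. Otherwise, the classes
$$C_1=B^1,\qquad C_2=B^2\setminus B^1,\qquad C_3=B^3\setminus(B^1\cup B^2)$$
each have more than $4K/5$ items. The average $\bar y$ of the three indicator vectors then has $\bar y(C_r)>K/5$ for each $r$.

Minimize $\varphi$ over the points $y\in P$ that are supported on $C_1\cup C_2\cup C_3$ and satisfy $y(C_r)=\bar y(C_r)$ for $r=1,2$. The equality for $r=3$ follows automatically. A minimizing vertex $y$ of this slice has $\varphi(y)\le\epsilon$, and the smallest face $F$ of $P$ containing it has dimension at most two.

Write $y$ as a convex combination of at most three vertices of $F$. Call a vertex *heavy* if its weight is at least $1/20$. Heavy vertices have $\varphi\le20\epsilon$, and the others have total weight below $1/10$.

Suppose no heavy vertex has at least $K/10$ items in each of two classes. Then each heavy vertex has more than $4K/5$ items in one class and fewer than $K/10$ in each other class. Every class must be the main class of some heavy vertex, since otherwise $y(C_r)<K/10+K/10$. Hence the vertices of $F$ cover more than $12K/5\ge2K+2$ items. This contradicts (E.1). ∎

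## F Proof of Theorem 5

**Lemma F.1.** *For assignments with $K\ge12$, we have $\ell(m)\ge4m/K$ on $[0,K/2]$ and $\ell(m)\le8m/K$ on $[0,K/8]$.*

### F.1 Main Proof of Theorem 5

Assignments are the common bases of two matroids: the partition matroid by position, and the partition matroid by product truncated to rank $K$. Here $D=K$ and $W\asymp K$. Write
$$\Phi=\min\{(dT^2/K^4)^{1/3},\ \sqrt{dT/K}\}.$$

For the upper bound, evaluate (3) at $m=0$ and at $m=\min\{K/8,(dK^5/T)^{1/3}\}$. By Lemma F.1, $\Psi_d(T)\lesssim\Phi+\sqrt{dT}/K$. Theorem 4 and the bound $\mathfrak R_T\lesssim T/K$ give the claim.

For the lower bound, label the products with sign vectors, using each vector at least $K$ times. Give each item the label of its product. Lemma D.1 with $n=\bar J=K$ yields $\mathfrak R_T\gtrsim\min\{T,d\sqrt T\}/K$.

It remains to treat the case $\Phi>d\sqrt T/K$, which forces $T>d^4K^2\ge T_1$. Consider the bracket in (3) with $k=d$. For $m\le1$, it is at least of order $K^{3/2}\sqrt{dT}$. For $m\ge1$, Lemma F.1 shows that it is at least of order
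$$Tm/K+K^{3/2}\sqrt{dT/m}\gtrsim(dK^2T^2)^{1/3}.$$
Hence $\Psi_d(T)\gtrsim\min\{T/K,\Phi\}$, and Theorem 1 completes the proof. ∎

### F.2 Proof of Lemma F.1

**Lower bound.** Let $S$ put product $j$ in position $j$, and let $S'$ put product $j+1$ there, cyclically on $[K]$. Their union is a cycle of length $2K$, whose only perfect matchings are $S$ and $S'$.

For $\delta=\mathbf 1_S$, we have $s_S(\delta)=s_{S'}(\delta)=0$, and $s_A(\delta)\le K/4$ for every feasible $A$. Strength $m$ therefore requires $\Pr(A\notin\{S,S'\})\ge4m/K$. Every such $A$ has at most $K-1$ items in $S\cup S'$, whereas $z(S\cup S')=K$. So the cost is at least $4m/K$.

**Upper bound.** We cut an alternating path or cycle, as in [24]. Given $S,S'$, draw an arc from position $j$ to position $j'$ if the product that $S'$ puts in $j$ is the product that $S$ puts in $j'$. These arcs form disjoint paths and cycles. List the positions so that each component is consecutive and in arc order, and let $E$ be the first $\lfloor K/2\rfloor$ positions. At most one arc leaves $E$, and at most one enters it.

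Let $A_1$ follow $S'$ on $E$ and $S$ elsewhere, and let $A_2$ do the reverse. Then $\mathbf 1_{A_1}+\mathbf 1_{A_2}=\mathbf 1_S+\mathbf 1_{S'}$, and each set repeats at most one product. Delete at most one item from each to make it feasible. The uniform distribution on the two resulting sets has cost at most $1$.

If $|S\cap S'|\ge K/8$, its strength is at least $K/8$. Otherwise each set has at least $\lfloor K/2\rfloor-1-K/8\ge K/4$ items in $S\setminus S'$, and at least $K/4$ items in $S'$. Then $s_A(\delta)\ge K/8$ for every admissible $\delta$, so the strength is again at least $K/8$.

Thus $\ell(K/8)\le1$. Convexity and $\ell(0)=0$ give the claim. ∎
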